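# A Weyl Law for Entropic Optimal Transport between Semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-regularization asymptotics of Entropic Optimal Transport (EOT) between the laws of any two $H^2$-semimartingales, viewed as measures on $L^2([0,1];\mathbb R^d)$. The entropic bias, divided by $\sqrt\varepsilon$, converges to an explicit functional of the two volatility processes, minimized over the unregularized optimal couplings. No Markov, ellipticity or continuity assumption is made, and the result extends to fractional integrals of all orders above $1/2$. For continuous Itô processes we also identify the fine structure of the couplings. Under every optimal coupling, adapted or not, the displacement has a quadratic variation, whose density is the squared Bures–Wasserstein distance between the diffusion matrices. The entropic coupling obeys the Gaussian spectral shrinkage rule locally in time. Finally, we obtain a selection principle for the entropic limit which, unlike its Gaussian counterpart, can prefer a Monge solution to all diffuse ones.

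## 1. Introduction

For probability measures $\mu,\nu$ with finite second moments on a Hilbert space $\mathcal H$, the EOT cost is

$$\mathcal W_{2,\varepsilon}^2(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\Big\{\int\|x-y\|^2\,d\gamma+2\varepsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)\Big\}.$$

Its use as a proxy for $\mathcal W_2^2$ raises two questions: how large is the bias $\mathcal B_\varepsilon=\mathcal W_{2,\varepsilon}^2-\mathcal W_2^2$, and what does the minimizer look like? For regular marginals on $\mathbb R^d$, the bias is $d\varepsilon\log(1/\varepsilon)$ to leading order, and finer expansions are known [5, 7, 9, 18]. In infinite dimensions, closed formulas exist for Gaussian marginals [15]. Yun [21] showed that the Gaussian solution shrinks each correlation by a universal function, and deduced polynomial rates for the bias. To our knowledge, no exact asymptotics have been obtained for non-Gaussian processes, not even for scalar diffusions.

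We treat the laws of semimartingales on $\mathcal H=L^2([0,1];\mathbb R^d)$. Such laws are typically singular to every Gaussian measure. Their optimal couplings are not explicit, may anticipate the future, and need not be unique. Nevertheless, the Gaussian theory describes their high frequencies exactly.

**A Weyl Law for the Bias.** Let $X,Y$ have diffusion matrices $a_t,b_t$, and put $S_t=(a_t^{1/2}b_ta_t^{1/2})^{1/2}$. Theorem 3.6 gives

$$\lim_{\varepsilon\downarrow0}\frac{\mathcal B_\varepsilon}{\sqrt\varepsilon}=\frac{2\,\mathrm B(3/4,1/2)}{\pi}\ \min_{\gamma\text{ optimal}}\ \mathbb E_\gamma\int_0^1\operatorname{tr}S_t^{1/2}\,dt,\tag{1}$$

where $\mathrm B$ is the Beta function. As in Weyl's eigenvalue law, the constant is a phase-space integral: the Gaussian bias of the matrix $S_t/x^2$ is integrated over time $t$ and frequency $x$. Drifts and jumps matter only through the set of optimal couplings. For fractional integrals of orders $p,q>1/2$, which include rough Volterra processes, the rate becomes $\varepsilon^{1-1/(p+q)}$.

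**Fine Structure of the Couplings.** For continuous Itô processes, Theorem 3.8 shows that every optimal coupling satisfies

$$[X-Y]_t=\int_0^t\operatorname{tr}(a_u+b_u-2S_u)\,du.$$

Even the existence of this quadratic variation needs proof, since $X-Y$ need not be a semimartingale under a general coupling. Synchronous couplings are familiar in adapted transport [1, 2], where causality is imposed. Here infinitesimal synchronization follows from optimality alone. The same theorem computes how the entropic coupling loses this synchronization at time scale $\sqrt\varepsilon$.

**Selection and Debiasing.** Every limit of entropic couplings attains the minimum in (1). This criterion is linear in the coupling, whereas the finite-dimensional principles of [16, 17] minimize a relative entropy. In Example 3.3 it selects a Monge solution among infinitely many optimal couplings, in contrast with the Gaussian principle of [21]. Formula (1) also shows that the Sinkhorn divergence generally retains a bias of order $\sqrt\varepsilon$. Corollary 3.7 gives a correction that removes the leading bias.

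**Method and Earlier Work.** We never estimate a Kantorovich potential. Instead, we condition a coupling on a message whose entropy is small compared with the number of active frequencies, and recouple the high frequencies given that message. This yields a general theorem on Hilbert spaces (Theorem 3.5).

The closest one-marginal results come from coding theory: Binia, Zakai and Ziv [3] treat perturbations of Gaussian measures, and Dereich [11] obtains sharp constants for scalar diffusions. Block approximation and quantization give upper bounds for EOT in [6, 12]. Our upper bound uses the Gaussian resampling construction of Zou, Chen, Özgür and Wang [22]; see also Peyré, Poon and Tron [19]. Our lower bound uses Talagrand's inequality [20].

## 2. Preliminaries

### 2.1. Notations

Let $\mathcal H$ be a real separable Hilbert space. We write $|\cdot|$ for Euclidean and Frobenius norms, $H$ for Shannon entropy, and $C$ for constants that may change from line to line.

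Let $X\sim\mu$ and $Y\sim\nu$ be defined on Polish probability spaces $(\Omega,P)$ and $(\Omega',P')$. We work with the set $\Pi$ of couplings of $P$ and $P'$, and put

$$I(\gamma)=\mathrm{KL}(\gamma\|P\otimes P'),\qquad \Delta(\gamma)=\mathbb E_\gamma\|X-Y\|^2-\mathcal W_2^2(\mu,\nu),\qquad \Pi_0=\{\Delta=0\}.$$

Then $\mathcal B_\varepsilon=\min_\Pi(\Delta+2\varepsilon I)$. Indeed, pushing forward by $(X,Y)$ does not increase $I$. Conversely, a coupling of $\mu,\nu$ lifts with the same $I$, by sampling $\omega$ given $X$ and $\omega'$ given $Y$ independently. The unique minimizer is denoted by $\gamma_\varepsilon$.

The set $\Pi$ is weakly compact. Since the marginals are fixed, $\gamma\mapsto\mathbb E_\gamma\langle F(\omega),F'(\omega')\rangle$ is continuous for all square-integrable $F,F'$.

We use Talagrand's inequality [20] in the following form. Any law $\rho$ on $\mathbb R^{\mathbb N}$ can be coupled with the standard Gaussian product $\mathsf N$ so that

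$$\mathbb E\sum_k(x_k-y_k)^2\le2\,\mathrm{KL}(\rho\|\mathsf N).\tag{2}$$

The coupling is built coordinatewise and depends measurably on $\rho$. Let $\mathsf N_r$ be the product of centered bivariate normal laws with unit variances and correlations $r_k\in[0,1)$. By a linear change of variables, (2) holds for $\mathsf N_r$ with constant $4$.

### 2.2. Review of Gaussian EOT

The shrinkage and bias functions of [21] are

$$f_\varepsilon(s)=\frac{2s}{\sqrt{4s^2+\varepsilon^2}+\varepsilon},\qquad g_\varepsilon(s)=2s(1-f_\varepsilon(s))-\varepsilon\log(1-f_\varepsilon(s)^2),$$

with $f_0=1_{(0,\infty)}$. For $\varepsilon>0$ and $r=f_\varepsilon(s)$, direct computation gives

$$\varepsilon r=s(1-r^2),\qquad s(1-r)\le\varepsilon/2,\qquad g_\varepsilon(s)=\varepsilon g_1(s/\varepsilon),\qquad g_1'=2(1-f_1).\tag{3}$$

Let $a=\sigma\sigma^\top$ and $b=\tau\tau^\top$, where $\sigma,\tau$ are $d\times d$ matrices, and take a singular value decomposition $\sigma^\top\tau=\sum_{i=1}^d\lambda_iu_iv_i^\top$. The EOT coupling of $N(0,a)$ and $N(0,b)$ has cross-covariance [13, 14, 21]

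$$\mathbf C_\varepsilon(a,b)=\sum_if_\varepsilon(\lambda_i)\,(\sigma u_i)(\tau v_i)^\top.$$

Its norm is at most $|\sigma||\tau|$. It is continuous in $(\sigma,\tau)$ for $\varepsilon>0$, and at invertible pairs for $\varepsilon=0$.

For $\alpha>1$ and $T\in(0,\infty]$, define

$$\kappa_\alpha(T)=\int_0^Tg_1'(x)\,(x^{-1/\alpha}-T^{-1/\alpha})\,dx.$$

As $T\to\infty$, this increases to

$$\kappa_\alpha=2\int_0^1\!\int_0^{r/(1-r^2)}x^{-1/\alpha}\,dx\,dr=\frac{\alpha}{\alpha-1}\,\mathrm B\Big(1-\frac1{2\alpha},\frac1\alpha\Big).$$

## 3. Non-Gaussian EOT

### 3.1. Tangent Gaussian Models

For $F\in L^2(P;\mathcal H)$ and $p>1/2$, set

$$e_N(F)=\inf\{\|F-\hat F\|_{L^2(P)}:\hat F\text{ discrete},\ H(\hat F)\le N\},\qquad [F]_p=\limsup_{N\to\infty}N^{p-1/2}e_N(F).$$

Subadditivity of entropy gives $[F+F']_p\le2^{p-1/2}([F]_p+[F']_p)$.

A *Gaussian model* is a vector $\mathbf G\xi$, where $\xi$ is a white noise (isonormal process) over $\mathcal H$ and $\mathbf G$ is a random Hilbert–Schmidt operator taking finitely many values. The dependence between $\mathbf G$ and $\xi$ is arbitrary.

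**Definition 3.1 (Tangentially Gaussian Pair).** Let $p,q>1/2$ and $\alpha=p+q$. The pair $(X,Y)$ is *tangentially Gaussian* with weight $w:\Omega\times\Omega'\to[0,\infty)$ if $[X]_p,[Y]_q<\infty$ and there are models $X^n=\mathbf G^n\xi$ on $\Omega$ and $Y^n=\mathbf M^n\xi'$ on $\Omega'$ such that:

1. $[X-X^n]_p+[Y-Y^n]_q\to0$.
2. For each pair of values of $(\mathbf G^n,\mathbf M^n)$, the singular values $s_k$ of $(\mathbf G^n)^*\mathbf M^n$ satisfy $x^{1/\alpha}\#\{k:s_k>x\}\to w^n<\infty$ as $x\downarrow0$.
3. $\sup_{\gamma\in\Pi}\mathbb E_\gamma|w^n-w|\to0$.

Fix such a pair. The map $\gamma\mapsto\mathbb E_\gamma w$ is continuous, being a uniform limit of continuous maps. We drop the index $n$ from $\mathbf G,\mathbf M$. Unless stated otherwise, $o(\cdot)$ terms are taken for fixed $n$ and are uniform in $\gamma$.

For each pair of values, fix an expansion $\mathbf G^*\mathbf M=\sum_ks_k\,\mathbf u_k\otimes\mathbf v_k$ with orthonormal families and $s_k\ge0$, zeros being allowed. Put $\xi_k=\xi(\mathbf u_k)$ and $\xi'_k=\xi'(\mathbf v_k)$. Under every $\gamma\in\Pi$,

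$$\langle X^n,Y^n\rangle=\sum_ks_k\xi_k\xi_k'.\tag{4}$$

Indeed, $u\otimes v\mapsto\xi(u)\xi'(v)$ extends to a contraction from the trace class to $L^1(\gamma)$. For fixed values, both sides are the image of $\mathbf G^*\mathbf M$.

Next, $\sum_{s_k\le T\varepsilon}g_1(s_k/\varepsilon)=\int_0^Tg_1'(x)\,\#\{k:\varepsilon x<s_k\le T\varepsilon\}\,dx$. Dominated convergence therefore gives

$$\varepsilon^{1/\alpha-1}\sum_{s_k\le T\varepsilon}g_\varepsilon(s_k)\longrightarrow\kappa_\alpha(T)\,w^n,\qquad T\in(0,\infty].\tag{5}$$

If the summable coefficients $c_k$ are functions of $(\mathbf G,\mathbf M)$, then

$$\Big|\mathbb E_\gamma\sum_kc_k(\xi_k^2+\xi_k'^2-2)\Big|\le C_n\max\Big(\sum_kc_k^2\Big)^{1/2}.\tag{6}$$

This holds because, for each of the finitely many pairs of values, $\sum c_k(\xi_k^2-1)$ is centered with variance $2\sum c_k^2$ under $P$, and likewise for $\xi'$.

Put $r_k=f_\varepsilon(s_k)$ and $\beta_k=s_k(1-r_k)$. By (3) and (5), $\sum\beta_k^2\le\varepsilon\sum g_\varepsilon(s_k)=O(\varepsilon^{2-1/\alpha})$. Hence

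$$\mathbb E_\gamma\sum_{s_k\le T\varepsilon}\beta_k(\xi_k^2+\xi_k'^2-2)=o(\varepsilon^{1-1/\alpha}),\qquad T\in(0,\infty].\tag{7}$$

Given discrete variables $L$ on $\Omega$ and $L'$ on $\Omega'$, a *cell* is a set $\mathcal C=\{L=l\}\times\{L'=l'\}$. A *rearrangement* of $\gamma\in\Pi$ replaces each conditional law $\gamma(\cdot|\mathcal C)$ by a law with the same two marginals. It again belongs to $\Pi$. Note that

$$\text{the marginals of }\gamma(\cdot|\mathcal C)\text{ are at most }\frac{P}{\gamma(\mathcal C)},\ \frac{P'}{\gamma(\mathcal C)},\qquad\sum_{\mathcal C}\gamma(\mathcal C)\log\frac1{\gamma(\mathcal C)}\le H(L)+H(L').\tag{8}$$

**Lemma 3.1 (Localization).** *Let $\eta>0$. For $n\ge n_0(\eta)$ and $N\ge N_0(\eta,n)$, there are $L,L'$ determining $\mathbf G,\mathbf M$, with $H(L)+H(L')\le\eta N$, such that every rearrangement $\tilde\gamma$ of every $\gamma\in\Pi$ satisfies*

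$$\Big|\Delta(\tilde\gamma)-\Delta(\gamma)-(\mathbb E_{\tilde\gamma}-\mathbb E_\gamma)\sum_ks_k(\xi_k-\xi_k')^2\Big|\le\eta N^{1-\alpha}.$$

*Proof.* A rearrangement preserves the expectation of any integrable function that, on each cell, depends on only one of $\omega,\omega'$. By (4), the left side therefore equals

$$2\,\big|(\mathbb E_{\tilde\gamma}-\mathbb E_\gamma)\big[\langle X-X^n,Y\rangle+\langle X^n,Y-Y^n\rangle\big]\big|.$$

Quantize each of these four vectors almost optimally with entropy at most $\eta N/5$. Let $L$ consist of $\mathbf G$ and the two quantizers defined on $\Omega$, and define $L'$ similarly. The entropy bound holds for large $N$.

Each pairing $\langle F,F'\rangle$ may now be replaced by $\langle F-\hat F,F'-\hat F'\rangle$, since $\hat F,\hat F'$ are constant on cells. By Cauchy–Schwarz, the expression is at most

$$4(\eta N/5)^{1-\alpha}\big([X-X^n]_p[Y]_q+[X^n]_p[Y-Y^n]_q+o(1)\big).$$

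Since $[X^n]_p$ stays bounded, both products tend to zero as $n\to\infty$. ∎

### 3.2. Recoupling of High Frequencies

We first show that every nearly optimal coupling nearly identifies the high-frequency coordinates of the two noises.

**Proposition 3.2 (Synchronization).** *For $n\ge n_0(\eta)$, all sufficiently small $\lambda>0$, and all $\gamma\in\Pi$,*

$$\mathbb E_\gamma\sum_{s_k\le\lambda}s_k(\xi_k-\xi_k')^2\le\Delta(\gamma)+9\eta\,\lambda^{1-1/\alpha}.$$

*Proof.* Apply Lemma 3.1 with $N=\lambda^{-1/\alpha}$, and work on a cell of mass $c>0$. Call the finitely many coordinates with $s_k>\lambda$ the head, and the others the tail.

By (8), the conditional law of $(\xi_k)_k$ has relative entropy at most $\log(1/c)$ with respect to $\mathsf N$. Apply (2) conditionally on the head and use the chain rule. This produces a standard Gaussian sequence $z$, independent of the head, with

$$\mathbb E\sum_{s_k\le\lambda}(\xi_k-z_k)^2\le2\log(1/c).$$

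The same holds for $\xi'$.

Now draw the two heads from their joint law on the cell, and draw a single sequence $z$ independently. Draw each tail given its own head and $z$, using the couplings just constructed. Finally draw $\omega$ given $(\xi_k)$ and $\omega'$ given $(\xi'_k)$, according to the marginals on the cell.

This preserves both marginals and the joint law of the heads, and it gives $\mathbb E\sum_{s_k\le\lambda}(\xi_k-\xi_k')^2\le8\log(1/c)$. By (8) and Lemma 3.1, the resulting rearrangement satisfies

$$0\le\Delta(\tilde\gamma)\le\Delta(\gamma)+8\lambda\eta N-\mathbb E_\gamma\sum_{s_k\le\lambda}s_k(\xi_k-\xi_k')^2+\eta N^{1-\alpha}.$$

Since $\lambda N=N^{1-\alpha}=\lambda^{1-1/\alpha}$, the claim follows. ∎

Fix $T\in[1,\infty)$. Let $\rho$ be the conditional law, under $\gamma$, of $(\xi_k,\xi_k')_{s_k\le T\varepsilon}$ given $(\mathbf G,\mathbf M)$. Its deviation from the Gaussian EOT solution is measured by

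$$\mathcal K(\gamma)=\mathbb E_\gamma\,\mathrm{KL}(\rho\|\mathsf N_r).$$

**Proposition 3.3 (Lower Bound with Remainder).** *For $n\ge n_0(\eta)$ and $\varepsilon\downarrow0$,*

$$\frac{\Delta(\gamma)+2\varepsilon I(\gamma)}{\varepsilon^{1-1/\alpha}}\ge\kappa_\alpha(T)\,\mathbb E_\gamma w^n+2\varepsilon^{1/\alpha}\mathcal K(\gamma)-9\eta T-o(1).$$

*Proof.* Conditioning $\gamma$ on $(\mathbf G,\mathbf M)$ raises its relative entropy with respect to $P\otimes P'$, on average, by $H(\mathbf G,\mathbf M)\le C_n$. Data processing then gives $\mathbb E_\gamma\mathrm{KL}(\rho\|\mathsf N_0)\le I(\gamma)+C_n$.

Since $\sum r_k<\infty$, the laws $\mathsf N_r$ and $\mathsf N_0$ are equivalent. By (3),

$$2\varepsilon\log\frac{d\mathsf N_r}{d\mathsf N_0}=\sum_{s_k\le T\varepsilon}\Big[g_\varepsilon(s_k)-s_k(\xi_k-\xi_k')^2+\beta_k(\xi_k^2+\xi_k'^2-2)\Big],$$

and the series converges absolutely in $L^1(\rho)$. Integrating and using (7), we get

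$$2\varepsilon I(\gamma)+\mathbb E_\gamma\sum_{s_k\le T\varepsilon}s_k(\xi_k-\xi'_k)^2\ge2\varepsilon\mathcal K(\gamma)+\mathbb E_\gamma\sum_{s_k\le T\varepsilon}g_\varepsilon(s_k)-o(\varepsilon^{1-1/\alpha}).$$

Conclude by (5) and Proposition 3.2 with $\lambda=T\varepsilon$. ∎

For the upper bound we apply the self-coupling construction of [22] to the midpoint of the two noises. We include the computation because we need a bound that is affine in the second moments.

**Lemma 3.4 (Resampling).** *For each cell $\mathcal C$ of positive mass, there is a law $\tilde\gamma_{\mathcal C}$ with the same marginals as $\gamma_{\mathcal C}=\gamma(\cdot|\mathcal C)$, whose mutual information $I_{\mathcal C}$ satisfies*

$$(\mathbb E_{\tilde\gamma_{\mathcal C}}-\mathbb E_{\gamma_{\mathcal C}})\sum_ks_k(\xi_k-\xi_k')^2+2\varepsilon I_{\mathcal C}\le\sum_k\Big[g_\varepsilon(s_k)+\beta_k\mathbb E_{\gamma_{\mathcal C}}(\xi_k^2+\xi_k'^2-2)\Big]+\varepsilon.$$

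*Proof.* Let $z=(\omega,\omega')\sim\gamma_{\mathcal C}$ and $U_k=(\xi_k+\xi_k')/2$. For $k$ in a finite set $J$ of indices with $s_k>0$, let $O_k$ be $U_k$ plus independent centered Gaussian noise of variance $(1-r_k)/r_k$. Let $\tilde z=(\tilde\omega,\tilde\omega')$ be a conditionally independent copy of $z$ given $O$. Take $\tilde\gamma_{\mathcal C}$ to be the law of $(\omega,\tilde\omega')$, and put $v_k=\mathbb EU_k^2$, $c_k=\mathbb EU_k\tilde U_k\ge0$.

By exchangeability and $xy\le(x+y)^2/4$,

$$(\mathbb E_{\tilde\gamma_{\mathcal C}}-\mathbb E_{\gamma_{\mathcal C}})(\xi_k-\xi_k')^2=\mathbb E(\xi_k-\tilde\xi_k)(\xi_k'-\tilde\xi_k')\le2(v_k-c_k).$$

With $\mathsf h$ denoting differential entropy, conditional independence gives

$$I_{\mathcal C}\le I(z;\tilde z)=I(z;O)-I(z;O|\tilde z)=\mathsf h(O)+\mathsf h(O|z,\tilde z)-2\mathsf h(O|z).$$

Bound the first two terms by cross-entropies against products of the laws

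$$N\Big(0,\frac1{r_k}\Big)\qquad\text{and}\qquad N\Big(\frac{U_k+\tilde U_k}{1+r_k},\ \frac{1-r_k}{r_k(1+r_k)}\Big),$$

respectively. Suppressing $k$ and using $\mathbb EOU=\mathbb EO\tilde U=v$, we have $r\,\mathbb EO^2=1+r(v-1)$ and

$$\frac{r(1+r)}{1-r}\,\mathbb E\Big(O-\frac{U+\tilde U}{1+r}\Big)^2=1+\frac{r}{1-r^2}\big[(r^2-2r-1)(v-1)+2(c-r)\big].$$

Summing, and using (3), we obtain

$$2\varepsilon I_{\mathcal C}\le\sum_{k\in J}\big[-\varepsilon\log(1-r_k^2)+2s_k(c_k-r_kv_k)\big].$$

The terms $c_k$ cancel against those in the cost. Each $k\in J$ thus contributes at most $g_\varepsilon(s_k)+2\beta_k(v_k-1)$, a nonnegative quantity. The other indices contribute at most $2\sum_{k\notin J}s_kv_k$, which is below $\varepsilon$ for large $J$. Finally, $2v_k\le\mathbb E(\xi_k^2+\xi_k'^2)$. ∎

**Theorem 3.5 (Abstract Weyl Law).** *Let $(X,Y)$ be tangentially Gaussian, and put $w_*=\min_{\Pi_0}\mathbb E_\gamma w$. Then $\varepsilon^{1/\alpha-1}\mathcal B_\varepsilon\to\kappa_\alpha w_*$. Every cluster point of $\gamma_\varepsilon$ as $\varepsilon\downarrow0$ lies in $\Pi_0$ and attains $w_*$. Moreover,*

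$$\lim_{T\to\infty}\limsup_{n\to\infty}\limsup_{\varepsilon\downarrow0}\ \varepsilon^{1/\alpha}\mathcal K(\gamma_\varepsilon)=0.\tag{9}$$

*Proof.* **Step 1: Upper Bound.** Let $\gamma\in\Pi_0$ attain $w_*$. Apply Lemma 3.1 with $N=\varepsilon^{-1/\alpha}$, and rearrange each cell by Lemma 3.4. Convexity of relative entropy and (8) give

$$I(\tilde\gamma)\le\sum_{\mathcal C}\gamma(\mathcal C)\Big[I_{\mathcal C}+2\log\frac1{\gamma(\mathcal C)}\Big]\le\sum_{\mathcal C}\gamma(\mathcal C)I_{\mathcal C}+2\eta N.$$

By (5) and (7),

$$\mathcal B_\varepsilon\le\Delta(\tilde\gamma)+2\varepsilon I(\tilde\gamma)\le\varepsilon^{1-1/\alpha}\big(\kappa_\alpha\mathbb E_\gamma w^n+5\eta+o(1)\big).$$

Letting $\varepsilon\to0$, $n\to\infty$ and $\eta\to0$ in this order gives $\limsup\varepsilon^{1/\alpha-1}\mathcal B_\varepsilon\le\kappa_\alpha w_*$.

**Step 2: Lower Bound and Selection.** Suppose $\gamma_\varepsilon\to\gamma$ along a sequence. Since $\Delta(\gamma_\varepsilon)\le\mathcal B_\varepsilon\to0$, we have $\gamma\in\Pi_0$. In Proposition 3.3 let $\varepsilon\to0$, $n\to\infty$, $\eta\to0$ and $T\to\infty$. Along the sequence,

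$$\liminf\varepsilon^{1/\alpha-1}\mathcal B_\varepsilon\ge\kappa_\alpha\mathbb E_\gamma w\ge\kappa_\alpha w_*.$$

By compactness and Step 1, the first two assertions follow, and $\mathbb E_{\gamma_\varepsilon}w\to w_*$.

**Step 3: Remainder.** Proposition 3.3 now bounds the two inner limits in (9) by $(\kappa_\alpha-\kappa_\alpha(T))w_*/2$, which tends to zero. ∎

**Example 3.1 (Finite Relative Entropy).** Let $\mu,\nu$ have finite relative entropy with respect to $N(0,\mathbf A)$ and $N(0,\mathbf B)$. Suppose the eigenvalues of $\mathbf A,\mathbf B$ are $O(k^{-2p})$ and $O(k^{-2q})$, and that $s_k(\mathbf A^{1/2}\mathbf B^{1/2})\sim ck^{-\alpha}$. By (2) we may take $X=\mathbf A^{1/2}\xi+\mathbf A^{1/2}F$ with $\mathbb E\|F\|^2<\infty$. Lemma A.1, applied to the leading eigenspaces, gives $[\mathbf A^{1/2}\xi]_p<\infty$ and $[\mathbf A^{1/2}F]_p=0$. The same holds for $Y$. Hence $\mathcal B_\varepsilon\sim\kappa_\alpha c^{1/\alpha}\varepsilon^{1-1/\alpha}$, with the Gaussian constant of [21].

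### 3.3. The Bias between Semimartingales

Let $\mathcal H=L^2([0,1];\mathbb R^d)$. An *$H^2$-semimartingale* is a process $Z=M+D$, where $M$ is a square-integrable martingale with $M_0=0$, and $D$ is adapted and càdlàg with square-integrable total variation. The initial value counts as a jump of $D$ at time $0$. The *diffusion matrix* $a_t$ is the density of the absolutely continuous part of $\langle M^c\rangle$, where $M^c$ is the continuous martingale part. Put $\sigma=a^{1/2}$.

For $p>1/2$, define

$$\mathcal I^pZ=\int_{[0,1]}K_u\,dZ_u\in\mathcal H,\qquad K_u(t)=\frac{(t-u)^{p-1}}{\Gamma(p)}1_{\{t>u\}}.$$

Thus $\mathcal I^1Z=Z$. Fractional integration is injective, so $\mathcal I^pZ$ determines $Z$, and hence $a$, almost surely.

**Theorem 3.6 (Weyl Law).** *Let $Z,Z'$ be $H^2$-semimartingales with diffusion matrices $a,b$. Let $X=\mathcal I^pZ$ and $Y=\mathcal I^qZ'$, with $p,q>1/2$ and $\alpha=p+q$. Put $S_t=(a_t^{1/2}b_ta_t^{1/2})^{1/2}$. Then*

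$$\lim_{\varepsilon\downarrow0}\frac{\mathcal W_{2,\varepsilon}^2(\mu,\nu)-\mathcal W_2^2(\mu,\nu)}{\varepsilon^{1-1/\alpha}}=\frac{\kappa_\alpha}{\pi}\ \min_{\gamma\in\Pi_0}\mathbb E_\gamma\int_0^1\operatorname{tr}S_t^{1/\alpha}\,dt,$$

*and every cluster point of $\gamma_\varepsilon$ attains the minimum.*

*Proof.* We verify Definition 3.1. All quantities in the statement are functions of $(X,Y)$, so we may enlarge both probability spaces.

**Step 1: The Noise.** Lebesgue decomposition on the predictable $\sigma$-field gives a predictable $dt\otimes P$-null set $\mathcal O$ such that $M^{ac}=\int1_{\mathcal O^c}\,dM^c$ has bracket $\int a\,dt$. With an independent Brownian motion $W^\circ$ and the pseudoinverse $\sigma^\dagger$, put

$$W=\int\sigma^\dagger\,dM^{ac}+\int(\mathrm{Id}-\sigma^\dagger\sigma)\,dW^\circ.$$

Then $W$ is a Brownian motion and $M^{ac}=\int\sigma\,dW$. Define $\tau=b^{1/2}$ and $W'$ likewise, and take $\xi=dW$, $\xi'=dW'$.

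**Step 2: The Models.** Choose predictable $\sigma^n\to\sigma$ and $\tau^n\to\tau$ in $L^2(dt\otimes P)$ and $L^2(dt\otimes P')$. We take them finite-valued and constant in time on dyadic blocks of a common length $\ell=\ell_n$.

Let $V^p\varphi=\int K_u\varphi(u)\,du$. Let $V_\ell^p$ be its periodic version on each block: it kills constants and multiplies the Fourier mode of frequency $x_j=2\pi j/\ell$ by $(\mathrm ix_j)^{-p}$, for $j\ne0$. Set $\mathbf G=V_\ell^p\sigma^n$ and $\mathbf M=V^q_\ell\tau^n$. Then

$$X-X^n=\mathcal I^p(Z-M^{ac})+\mathcal I^p\!\int(\sigma-\sigma^n)\,dW+(V^p-V_\ell^p)\sigma^n\xi.$$

By Lemma A.2, the first term has $[\cdot]_p=0$, the second has $[\cdot]_p\le C\|\sigma-\sigma^n\|_{L^2}$, and $[X]_p<\infty$. The third term has $[\cdot]_p=0$ by Lemmas A.3 and A.1, since $\sigma^n$ has finitely many possible paths. The same holds for $Y$.

**Step 3: The Weight.** On a block, let $\lambda_1,\dots,\lambda_d$ be the singular values of $(\sigma^n)^\top\tau^n$. This block contributes the singular values $\lambda_i|x_j|^{-\alpha}$, $j\ne0$, to $\mathbf G^*\mathbf M$. Counting them gives

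$$w^n=\frac1\pi\int_0^1\sum_i\lambda_i(t)^{1/\alpha}\,dt.$$

Put $w=\pi^{-1}\int\operatorname{tr}S_t^{1/\alpha}dt$. The eigenvalues of $S_t$ are the singular values of $\sigma_t^\top\tau_t$. Singular values are $1$-Lipschitz in the matrix, so Jensen's inequality gives

$$\mathbb E_\gamma|w^n-w|\le\frac d\pi\Big(\mathbb E_\gamma\int_0^1|(\sigma^n)^\top\tau^n-\sigma^\top\tau|\,dt\Big)^{1/\alpha}.$$

By Cauchy–Schwarz this tends to zero uniformly in $\gamma$. Theorem 3.5 applies. ∎

If either diffusion matrix is deterministic, the constant can be computed without knowing an optimal coupling.

The Sinkhorn divergence is $\mathcal S_\varepsilon=\mathcal W^2_{2,\varepsilon}(\mu,\nu)-\frac12\mathcal W^2_{2,\varepsilon}(\mu,\mu)-\frac12\mathcal W^2_{2,\varepsilon}(\nu,\nu)$. For regular finite-dimensional marginals its bias is $O(\varepsilon^2)$ [8, 9]. On path space this cancellation fails, but a different one holds.

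**Corollary 3.7 (Debiasing).** *In the setting of Theorem 3.6,*

$$\mathbb E_{\gamma_\varepsilon}\|X-Y\|^2-\frac{2\varepsilon}{\alpha-1}I(\gamma_\varepsilon)=\mathcal W_2^2(\mu,\nu)+o(\varepsilon^{1-1/\alpha}).$$

*If $d=1$ and $p=q$, then*

$$\lim_{\varepsilon\downarrow0}\frac{\mathcal S_\varepsilon-\mathcal W_2^2(\mu,\nu)}{\varepsilon^{1-1/\alpha}}=-\frac{\kappa_\alpha}{2\pi}\max_{\gamma\in\Pi_0}\mathbb E_\gamma\int_0^1(\sigma_t^{1/\alpha}-\tau_t^{1/\alpha})^2\,dt.$$

*Proof.* For $x>0$ we have $\mathcal B_{x\varepsilon}\le\mathcal B_\varepsilon+2(x-1)\varepsilon I(\gamma_\varepsilon)$. Divide by $\varepsilon^{1-1/\alpha}$, let $\varepsilon\to0$, and then let $x\to1$ from both sides. This gives $2\varepsilon^{1/\alpha}I(\gamma_\varepsilon)\to(1-1/\alpha)\kappa_\alpha w_*$. Hence $\varepsilon^{1/\alpha-1}\Delta(\gamma_\varepsilon)\to\kappa_\alpha w_*/\alpha$, which proves the first claim.

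For the second, apply Theorem 3.6 three times. For equal marginals, optimality forces $X=Y$ and therefore $a=b$. ∎

**Example 3.2 (Integrated Brownian Motions).** For scalar Brownian $Z,Z'$ and integers $p,q\ge1$, we get $\mathcal B_\varepsilon\sim\pi^{-1}\kappa_{p+q}\,\varepsilon^{1-1/(p+q)}$. When $p+q$ is even, the exponent agrees with the value $1-1/(2\lceil(p+q)/2\rceil)$ stated in [21]. When $p+q$ is odd, it corrects that value. The operator $(V^p)^*V^q$ is then not self-adjoint, so its real quadratic form does not determine its singular values.

### 3.4. Fine Structure and Selection of Couplings

Fix $t\in[0,1]$. For paths $F,F'$ and $h>0$, define the realized covariation and its seminorm by

$$Q_h(F,F')=\sum_{1\le m\le t/h}(F_{mh}-F_{(m-1)h})(F'_{mh}-F'_{(m-1)h})^\top,\qquad |F|_h^2=\operatorname{tr}Q_h(F,F).$$

Call $Z$ a *continuous Itô process* if $M$ and $D$ are continuous on $[0,1]$ and $\langle M\rangle=\int a\,dt$.

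**Theorem 3.8 (Local Alignment and Shrinkage).** *In Theorem 3.6, let $p=q$ and let $Z,Z'$ be continuous Itô processes.*

1. *For every $\gamma\in\Pi_0$, as $h\to0$,*
$$|Z-Z'|_h^2\longrightarrow\int_0^t\operatorname{tr}(a_u+b_u-2S_u)\,du\quad\text{in }L^1(\gamma).$$
*If $a,b$ are invertible almost everywhere, then also $Q_h(Z,Z')\to\int_0^t\mathbf C_0(a_u,b_u)\,du$ in $L^1(\gamma)$.*

2. *For $\theta>0$ and $\varepsilon=\theta h^\alpha$, as $h\to0$,*
$$\mathbb E_{\gamma_\varepsilon}\Big|Q_h(Z,Z')-\int_0^t\!\int_{\mathbb R}\mathbf C_{\theta|x|^\alpha}(a_u,b_u)\,\frac{1-\cos x}{\pi x^2}\,dx\,du\Big|\longrightarrow0.$$

*Proof.* Since $|Z|_h^2\to\int_0^t\operatorname{tr}a$ in $L^1$, and similarly for $Z'$, the first limit is equivalent to $\operatorname{tr}Q_h(Z,Z')\to\int_0^t\operatorname{tr}S$. In part 1 we write $\varepsilon=h^\alpha$.

**Step 1: Freezing the Volatilities.** For $R\ge1$, put $\hat\sigma=\sigma^n1_{\{|\sigma^n|\le R\}}$ and $\hat Z=\int\hat\sigma\,dW$. Define $\hat\tau,\hat Z'$ similarly. Continuity of $D$ gives

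$$\limsup_{h\to0}\mathbb E|Z-\hat Z|_h^2\le\|\sigma-\hat\sigma\|_{L^2}^2,$$

which vanishes as $n\to\infty$ and then $R\to\infty$. Since $|Q_h(F,F')|\le|F|_h|F'|_h$, we may replace $Z,Z'$ by $\hat Z,\hat Z'$, uniformly over couplings.

The limiting integrands are continuous in $(\sigma,\tau)$ and bounded by $|\sigma||\tau|$. (For $\mathbf C_0$, see Step 4.) We may therefore replace $\sigma,\tau$ by $\hat\sigma,\hat\tau$ there too. This replacement is uniform in $\gamma$, because the required convergence in measure and uniform integrability involve only the marginals.

Fix $R$. Call a quantity *small* if it vanishes under $\lim_{T\to\infty}\limsup_{n\to\infty}\limsup_{h\to0}$. It suffices to show that the remaining errors are small. Blocks on which either volatility was cut to zero contribute nothing. Grid intervals meeting two blocks contribute $O(h)$ and can be discarded.

On each block, write $(\sigma^n)^\top\tau^n=\sum_i\lambda_iu_iv_i^\top$ with orthonormal bases $(u_i),(v_i)$. Let $(e_j)_{j\in\mathbb Z}$ be the real trigonometric orthonormal basis of the block. Since $p=q$, we may choose the expansion in Section 3.1 with $k=(\text{block},i,j)$ and

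$$\xi_k=\int e_j\,u_i^\top dW,\qquad\xi_k'=\int e_j\,v_i^\top dW',\qquad s_k=\lambda_i|x_j|^{-\alpha},$$

where $s_k=0$ for $j=0$. These are complete systems of coordinates for $dW$ and $dW'$. If $dF$ has square-summable coordinates $F_k$, Cauchy–Schwarz gives

$$|F|_h^2\le h\sum_kF_k^2.\tag{10}$$

By (6) and the counting asymptotics,

$$h\,\mathbb E_\gamma\sum_{s_k>T\varepsilon}(\xi_k^2+\xi_k'^2+2)\le C\,T^{-1/\alpha}\,\mathbb E_\gamma w^n+o(1),\tag{11}$$

which is small.

**Step 2: The Entropic Coupling.** Work under $\gamma_\varepsilon$, conditionally on $(\mathbf G,\mathbf M)$. Use (2) to couple the coordinates with $s_k\le T\varepsilon$ to a sample from $\mathsf N_r$. Complete this sample by independent Gaussian pairs of correlation $r_k$ at the other indices. The resulting coordinates define conditionally jointly Gaussian Brownian motions $\bar W,\bar W'$.

By (9), (10) and (11), $\mathbb E|W-\bar W|_h^2+\mathbb E|W'-\bar W'|_h^2$ is small. The volatilities are bounded by $R$, so we may substitute $\bar W,\bar W'$ for $W,W'$.

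Over an interval of length $h$ inside a block, the increments of $\bar W$ and $\bar W'$ have conditional cross-covariance

$$\sum_iu_iv_i^\top\sum_{j\ne0}f_\varepsilon(\lambda_i|x_j|^{-\alpha})\frac{2(1-\cos hx_j)}{\ell x_j^2}=h\sum_iu_iv_i^\top\Big[\int_{\mathbb R}f_{\theta|x|^\alpha}(\lambda_i)\frac{1-\cos x}{\pi x^2}\,dx+o(1)\Big].\tag{12}$$

Here we used a Riemann sum of mesh $2\pi h/\ell$.

Each entry of the realized covariation is a quadratic form, of bounded operator norm, in $O(1/h)$ Gaussian increments. Their covariance matrix is at most $2h\,\mathrm{Id}$, so the conditional variance is $O(h)$. Multiply (12) by $\hat\sigma$ on the left and $\hat\tau^\top$ on the right, and sum over the intervals. This proves part 2.

**Step 3: Optimal Couplings.** On each retained block, put $W^i=u_i^\top W$ and $W'^i=v_i^\top W'$, and restrict $|\cdot|_h$ to that block. Its contribution to $\operatorname{tr}Q_h(\hat Z,\hat Z')$ is

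$$\frac12\sum_i\lambda_i\big(|W^i|_h^2+|W'^i|_h^2-|W^i-W'^i|_h^2\big),\qquad\lambda_i\le R^2.$$

For fixed values of $(\mathbf G,\mathbf M)$, the first two squares converge in $L^2$ of the respective marginal to the length of the block within $[0,t]$. There are finitely many values, so they also converge in $L^1(\gamma)$. It remains to show that $\mathbb E_\gamma\sum_{\text{blocks},i}\lambda_i|W^i-W'^i|_h^2$ is small. Split the coordinates into three ranges.

- The range $s_k>T\varepsilon$ is handled by (10) and (11).
- In the range $\varepsilon/T\le s_k\le T\varepsilon$, Proposition 3.2 with $\Delta(\gamma)=0$ gives $h\,\mathbb E_\gamma\sum(\xi_k-\xi_k')^2\le9\eta T^2$. Here $\eta$ can be sent to zero as $n\to\infty$.
- For $\lambda_i>0$, the range $s_k<\varepsilon/T$ consists of $j=0$ and $|hx_j|>(T\lambda_i)^{1/\alpha}$. For fixed values of $(\mathbf G,\mathbf M)$, this part of $W^i$ is Gaussian under $P$. The mean and variance computation of Step 2, with an indicator in place of $f_\varepsilon$, shows that its squared seminorm converges in $L^2(P)$ to a constant at most $2\ell(T\lambda_i)^{-1/\alpha}$. The same holds for $W'^i$. The total contribution is at most $CR^2T^{-1/\alpha}+o(1)$.

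All three contributions are small.

**Step 4: The Invertible Case.** In Step 1, also cut a volatility to zero when it has a singular value below $1/R$. The reduction remains valid, because $\sigma,\tau$ are invertible and $\mathbf C_0$ is continuous at such pairs. On retained blocks $\lambda_i\ge R^{-2}$, so Step 3 allows us to replace each $W'^i$ by $W^i$. The limiting covariation density is then $\sum_i(\hat\sigma u_i)(\hat\tau v_i)^\top$, which is $\mathbf C_0$. ∎

As $\theta\to0$, the limit in part 2 tends to $\int_0^t\mathbf C_0(a_u,b_u)\,du$, even for singular matrices. The diffusive Gaussian selection of [21] thus survives locally. Globally it can be reversed.

**Example 3.3 (Selection of a Monge Solution).** Let $d=2$ and $p=q=1$. Let $B$ be a scalar Brownian motion stopped at time $1/2$. Let $U$ be uniform on $[1,2]$, independent of $B$ and known at time $0$. Fix a smooth $\varphi$ with $\|\varphi\|_{L^2}=1$ that vanishes on $[0,1/2]$. With $(U',B')$ distributed as $(U,B)$, put

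$$X=U\,(B,\ \|B\|_{L^2}\,\varphi),\qquad Y=U'\,(B',\ -\|B'\|_{L^2}\,\varphi).$$

Both are continuous Itô processes, and

$$\langle X,Y\rangle=UU'\big(\langle B,B'\rangle-\|B\|\|B'\|\big)\le0.$$

Equality requires $B'$ to be a positive multiple of $B$. Comparing quadratic variations then forces $B'=B$. Thus $\Pi_0$ consists exactly of the couplings with $B=B'$, and every joint law of $(U,U')$ with these marginals occurs.

The functional in Theorem 3.6 equals $\frac12\mathbb E_\gamma\sqrt{UU'}$. By the strict rearrangement inequality, it is minimized only when $U'=3-U$. The entropic couplings therefore converge to the coupling with $B'=B$ and $U'=3-U$. This is a Monge solution, since $X$ determines $(U,B)$.

## 4. Discussion

The Gaussian solution is the tangent model for EOT between semimartingales. Low frequencies solve the unregularized problem and decide how the two volatilities are paired. High frequencies undergo spectral shrinkage and produce the leading bias. The number of active frequencies depends on the pairing, which explains why the leading constant involves the optimal coupling and why it acts as a selection criterion.

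Two cases require a finer analysis. If the minimum in Theorem 3.6 is zero, as for pure jump processes, the theorem gives only $\mathcal B_\varepsilon=o(\varepsilon^{1-1/\alpha})$. If several couplings attain the minimum, it does not decide whether $\gamma_\varepsilon$ converges.

## Appendix A: Lemmas

The first lemma adapts the dyadic argument behind Carl's inequality [4].

**Lemma A.1.** *Let $F\in L^2(P;\mathcal H)$ and $c,\delta>0$. Suppose that for all large $m$ there is a random subspace $E_m$, taking finitely many values, with*

$$H(E_m)+\mathbb E\dim E_m\le cm,\qquad\mathbb E\operatorname{dist}(F,E_m)^2\le\delta^2m^{1-2p}.$$

*Then $[F]_p\le C_p\,\delta\,c^{p-1/2}$.*

*Proof.* By reindexing, assume $c=1$. Fix a large $i_0$. Let $F_i$ be the projection of $F$ onto $E_{2^i}$ for $i\ge i_0$, and put $F_{i_0-1}=0$. The difference $F_i-F_{i-1}$ lies in $E_{2^i}+E_{2^{i-1}}$, whose entropy plus mean dimension is at most $2^{i+1}$. For $i>i_0$, its mean squared norm is at most $C\delta^22^{i(1-2p)}$.

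Fix an orthonormal basis for each value of these subspaces. For $i_0\le i\le n$, round the coordinates of $F_i-F_{i-1}$ toward zero, to multiples of $\delta2^{-np}$. The sum of the rounded vectors is within $C\delta2^{n(1/2-p)}$ of $F$ in $L^2$.

Compare the conditional law of the integer coordinates with the mass function proportional to $e^{-|z|^2/y^2}$, where $y=2^{p(n-i)}$. Its normalizing constant is at most $1+2y$ per coordinate. The entropy at level $i$ is therefore at most

$$2^{i+1}\big(1+\log(1+2y)\big)+\delta^{-2}2^{2ip}\,\mathbb E\|F_i-F_{i-1}\|^2.$$

The sum over $i$ is at most $C2^n+O(1)$, which proves the claim. ∎

**Lemma A.2.** *Every square-integrable martingale with $M_0=0$ satisfies $[\mathcal I^pM]_p\le C\|M_1\|_{L^2}$. Every $H^2$-semimartingale satisfies $[\mathcal I^p(Z-M^{ac})]_p=0$.*

*Proof.* Divide $[0,1]$ into equal intervals $J_1,\dots,J_m$. For $u\in J_i$ and $t\in J_j$, let $K_u^m(t)=0$ if $j\le i+1$. Otherwise let $K^m_u(t)$ be the Taylor polynomial of $u\mapsto K_u(t)$, of degree $\lceil p\rceil$, at the left endpoint of $J_i$. For $u\in J_i$, the functions $K_u^m$ lie in a fixed space of dimension at most $\lceil p\rceil+1$. Direct integration for $j\le i+1$, and Taylor's theorem otherwise, give

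$$\|K_u-K_u^m\|_{L^2(J_j)}\le Cm^{1/2-p}(1+|i-j|)^{-2}.\tag{13}$$

**Step 1: Martingales.** By (13) and the Itô isometry,

$$\mathbb E\Big\|\int(K-K^m)\,dM\Big\|^2\le Cm^{1-2p}\,\mathbb E|M_1|^2.$$

The vector $\int K^m\,dM$ lies in a deterministic space of dimension at most $Cm$. Lemma A.1 gives the first assertion.

**Step 2: Finite Variation.** Let $D$ have square-integrable total variation; adaptedness is not needed here. By (13) and Young's convolution inequality,

$$\Big\|\int(K-K^m)\,dD\Big\|^2\le Cm^{1-2p}\sum_i|dD|(J_i)^2.$$

The last sum converges in $L^1$ to the sum of the squared jumps. Hence

$$[\mathcal I^pD]_p^2\le C\,\mathbb E\sum_u|D_u-D_{u-}|^2.$$

If $D$ consists of at most $n$ jumps, only the intervals containing them are needed. The corresponding subspace has entropy and dimension $O(\log m)$, so Lemma A.1 with arbitrarily small $c$ gives $[\mathcal I^pD]_p=0$. For general $D$, split off the $n$ largest jumps and let $n\to\infty$. Again $[\mathcal I^pD]_p=0$.

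**Step 3: Compensated Jumps.** The purely discontinuous part $M^d$ is an $L^2$-limit of finite sums of compensated single jumps, each having square-integrable variation [10, Chapter VIII]. Steps 1 and 2 give $[\mathcal I^pM^d]_p=0$.

**Step 4: Singular Part.** Let $M^s=\int1_{\mathcal O}\,dM^c$. Given $\delta>0$, approximate $\mathcal O$ by a finite union $\mathcal O'$ of predictable rectangles. We can arrange that $(dt\otimes P)(\mathcal O')\le\delta$ and that $M'=\int1_{\mathcal O'}\,dM^c$ satisfies $\|M_1^s-M'_1\|_{L^2}\le\delta$.

The martingale $M'$ moves only on those $J_i$ that meet the section $\mathcal O'(\omega)$. This random family has entropy bounded in $m$, and expected size at most $\delta m+O(1)$. The isometry estimate and Lemma A.1 give $[\mathcal I^pM']_p\le C\delta^{p-1/2}\|M_1\|_{L^2}$. Applying Step 1 to $M^s-M'$ and letting $\delta\to0$, we get $[\mathcal I^pM^s]_p=0$.

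Since $Z-M^{ac}=D+M^d+M^s$, the second assertion follows. ∎

**Lemma A.3.** *For fixed $p>1/2$ and $\ell$, the operator $V^p-V_\ell^p$ is within $C2^{-n/2}$, in Hilbert–Schmidt norm, of an operator of rank at most $Cn^2$.*

*Proof.* Rescale the blocks to unit length. Hurwitz's formula states that, for $0<x<1$,

$$\sum_{j\ne0}(2\pi\mathrm ij)^{-p}e^{2\pi\mathrm ijx}=\frac{\zeta(1-p,x)}{\Gamma(p)}.$$

Also $\zeta(1-p,x)=x^{p-1}+\zeta(1-p,x+1)$. Take local coordinates $t,u\in(0,1)$ on a pair of blocks, and put $y=1-u$. The kernel of $V^p-V_\ell^p$ there is $\psi(t+y)/\Gamma(p)$, where $\psi(z)$ is one of

$$0,\qquad-\zeta(1-p,z),\qquad(z+k)^{p-1}\quad(k=0,1,\dots).$$

Each such $\psi$ is holomorphic on $\operatorname{Re}z>0$, and satisfies $|\psi(z)|\le C(1+|z|^{p-1})$ on bounded parts of this half-plane.

For $t\in[2^{-j},2^{1-j}]$ with $1\le j\le n$, replace $\psi(t+y)$ by its Taylor polynomial in $t$ of degree $n$ at the midpoint. Cauchy's estimate on the disc of radius $2^{-j}$ bounds the error by $C2^{-n}(1+(t+y)^{p-1})$. For $t<2^{-n}$, replace the kernel by zero.

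The new kernel has rank $O(n^2)$. Since $p>1/2$, we have $\sup_{0<t<1}\int_0^1(t+y)^{2p-2}\,dy<\infty$. The squared Hilbert–Schmidt error is therefore $O(2^{-n})$. ∎
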